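# Propose, Test, Release in every space of finite VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The propose-test-release (PTR) mechanism makes a stable real-valued estimator differentially private without any bound on the parameter. We show how far this principle extends. Let the parameter range over a family of sets of VC dimension $V$, with distances given by the measure of the symmetric difference. The measure is arbitrary and may be infinite. This covers function classes in $L^1$, Euclidean and hyperbolic spaces, and trees. Every estimator with values in such a space has an $(\varepsilon,\delta)$-private version with the following guarantee: if changing $k=\tilde O(V\log(1/\delta)/\varepsilon)$ records moves the estimator by at most a proposed threshold $\eta$, then privacy moves it by $O(\eta)$. The diameter and the local covering numbers of the space may be infinite. Finite VC dimension is necessary for such a result to hold under all measures, and $k$ is optimal up to powers of $\log V$. The proof rests on a substitute for Haussler's packing bound that remains valid for infinite measures.

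**Keywords:** Differential privacy, Breakdown point, VC dimension, Unbounded parameter spaces, Sub-Gaussian deviations.

## 1. Introduction

Differential privacy [13] limits the influence of any one record on the law of a released statistic. Robust statistics limits the influence of a few records on its value. Dwork and Lei [12] connected the two through PTR: propose a precision, test privately that the estimator is stable at that precision, and release a noisy value if it is. Avella-Medina and Brunel [6] expressed the test through a breakdown point at a fixed threshold. Their aim was to estimate medians and means with high probability, with no bound on the data or the parameter, and they called for more general methods of this kind.

Such methods now exist in $\mathbb R^p$. The transformations of [5, 16], which build on [4, 8], turn robust estimators into private ones by comparing volumes; see also [19]. For density estimation, [9] uses covers with few elements in each ball. Gaussian mixtures have no such covers and have required separate arguments [3]. Recently, [1] showed that all learnable classes of distributions are privately learnable. That result concerns independent samples and total variation, which is a bounded loss.

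This paper treats arbitrary estimators on arbitrary data sets, in parameter spaces that need be neither bounded nor locally compact.

### 1.1 Motivation

Identify $\theta\in\mathbb R$ with the half-line $(-\infty,\theta]$. Then $|\theta-\theta'|$ is the Lebesgue measure of a symmetric difference. Many other losses have the form $\nu(S\triangle T)$, where $\nu$ is a measure on a set $\Omega$ and $S,T$ belong to a family of VC dimension $V$.

If $\nu$ is finite, Haussler's theorem [14] gives an $\eta$-cover of size $(C\nu(\Omega)/\eta)^V$. The exponential mechanism then privatizes any estimator that tolerates about $V\log(\nu(\Omega)/\eta)/\varepsilon$ changed records. On the line, $\nu(\Omega)$ is the length of an interval known to contain the parameter. This is the assumption that [6] set out to remove.

If $\nu$ is infinite, covering fails even locally. Among step functions with two jumps, the unit ball of $L^1(\mathbb R)$ contains infinitely many functions at mutual distance $2$. There is also reason to doubt that VC dimension is the right notion, since it does not suffice for private classification [2, 10]. We show that it is the right notion for PTR.

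### 1.2 Our contributions

- We privatize every estimator with values in a space of VC dimension $V$, losing a universal constant factor in precision (Theorem 1). The required breakdown point depends on neither the measure, the size of the threshold nor the sample size.

- We prove matching lower bounds, up to powers of $\log V$ (Theorem 2). In particular, a family of sets admits PTR uniformly over all measures if and only if its VC dimension is finite. Some prior information about the precision is unavoidable, even on the line (Theorem 3).

- We prove a structure theorem for VC classes under infinite measures (Theorem 4). Each set has a region of measure $O(Vr)$ such that two sets at distance at most $r$ can differ only inside their two regions. This supplies, in every VC class, the bins that [12] uses on the line.

Our results concern accuracy. We make no claim of computational efficiency.

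## 2. Preliminaries

### 2.1 Definitions

Data sets are elements of $\mathcal X^n$, and $\mathrm{d_H}$ is the Hamming distance. Two data sets are neighbors if $\mathrm{d_H}(x,x')\le1$. A random function $\tilde\theta$ is $(\varepsilon,\delta)$-*private* if
$$\mathbb P[\tilde\theta(x)\in O]\le e^\varepsilon\,\mathbb P[\tilde\theta(x')\in O]+\delta$$
for all neighbors $x,x'$ and all events $O$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. The letter $C$ denotes universal constants.

**Definition 1.** Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $\Omega$. A *VC space of dimension* $V\ge1$ is a countable family $\Theta$ of measurable sets, of VC dimension at most $V$, on which
$$d(S,T)=\nu(S\triangle T)$$
is finite. The symbol $\perp$ means "no reply", and $d(\perp,S)=\infty$.

Separable families reduce to countable ones by rounding to a dense subfamily, which only changes constants. We may assume that $\nu$ has no atoms, since taking a product with $[0,1]$ changes neither $d$ nor $V$. The word "first" always refers to a fixed enumeration.

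**Example 1.**

1. A class of real functions of pseudo-dimension $V$, with the distance of $L^1(\mu)$. Take the subgraphs and $\nu=\mu\otimes\mathrm{Leb}$. This includes ReLU networks of fixed architecture with unrestricted weights. For densities, $d$ is twice the total variation distance. For distribution functions on $\mathbb R$, it is the Wasserstein distance $W_1$.
2. Euclidean or real hyperbolic space of dimension $p$. Identify a point with the set of open half-spaces containing it, and let $\nu$ be the Crofton measure [22]. Here $V\le p$, whatever the curvature, because half-spaces are affine in the Klein model.
3. A separable metric tree with arbitrary degrees. Identify a point with its path to a root. Here $V=1$, and an $\ell_1$ product of $p$ trees has $V\le p$.

**Definition 2** ([6]). The *breakdown point at threshold* $\eta$ of $\hat\theta:\mathcal X^n\to\Theta$ is
$$\hat A_\eta(x)=\inf\{\mathrm{d_H}(x,x'):d(\hat\theta(x'),\hat\theta(x))>\eta\}.$$

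We use $\hat A_\eta$ only to state accuracy. Although [6] treats it as having sensitivity one, its sensitivity can be large. For the left median of $2j$ numbers, take $j-1$ copies of $-\eta$, one $0$ and $j$ copies of $\eta$. Then $\hat A_\eta\ge j$, but replacing $0$ by $\eta$ gives $\hat A_\eta=1$.

Our mechanism uses instead the inverse sensitivity [4],
$$\ell_x(S)=\min\{\mathrm{d_H}(x,x'):\hat\theta(x')=S\}.$$
We restrict $\Theta$ to the range of $\hat\theta$, so that $\ell_x$ is finite. It changes by at most one between neighbors. For a Borel estimator on a standard Borel sample space, $x\mapsto\ell_x(S)$ is universally measurable. All further operations on these functions are countable.

### 2.2 The truncated exponential mechanism

We use a version of the exponential mechanism [20] restricted to nearly optimal candidates, in the spirit of [8]. Fix $\varepsilon_0>0$, $\gamma\in(0,1)$ and an integer $M\geq1$, and put
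$$w=4+\left\lceil\frac2{\varepsilon_0}\log\frac{M+1}\gamma\right\rceil .$$

Consider countably many candidates with integer scores $\sigma_x$. The scores are bounded below and change by at most one between neighbors. The *excess* of a candidate is its score minus the least score.

For an integer $u\ge1$, a *selection of order* $u$ draws one of the candidates of excess at most $uw-2$, with probability proportional to $e^{-\varepsilon_0\sigma_x/2}$. It returns $\perp$ if there are none or infinitely many. The selection is *legal* at $x$ if there is a candidate and at most $(M+1)^u$ candidates have excess at most $uw$. An outcome is *typical* if its excess is at most $uw-4$.

**Lemma 1.** *If a selection is legal at $x$, its outcome is typical with probability at least $1-\gamma$. For every outcome $c$ typical at $x$ and every neighbor $x'$,*
$$\mathbb P_x[c]\le e^{\varepsilon_0}(1+\gamma)\,\mathbb P_{x'}[c].$$

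## 3. Propose, test, release

The analyst proposes a finite set $E\subset(0,\infty)$ of thresholds. Classical PTR is the case $|E|=1$.

**Theorem 1.** *Let $\Theta$ be a VC space of dimension $V$. Take either*

$$\text{(i)}\qquad \lambda=1300,\qquad k=\frac{CV\log^4(2V)}\varepsilon\,\log\frac{2V|E|}\delta,$$

*or*

$$\text{(ii)}\qquad \lambda=CV^2\log(2V),\qquad k=\frac C\varepsilon\log\frac{|E|}\delta .$$

*For every $n$ and every $\hat\theta:\mathcal X^n\to\Theta$, there is an $(\varepsilon,\delta)$-private $\tilde\theta$ with values in $\Theta\cup\{\perp\}$ such that, for all $x\in\mathcal X^n$ and $\eta\in E$,*
$$\hat A_\eta(x)>k\quad\Longrightarrow\quad d(\tilde\theta(x),\hat\theta(x))\le\lambda\eta\ \text{ almost surely.}\tag{1}$$

In $\mathbb R^p$, volume arguments give a constant $\lambda$ with the smaller value $k=O((p+\log(1/\delta))/\varepsilon)$ [5, 16]. In general, the product of $V$ and $\log(1/\delta)$ cannot be avoided.

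**Theorem 2.** *Let $\delta\le\varepsilon/100$ and $\lambda,k\ge1$.*

1. *Let $\Theta$ be any family that shatters $V$ points. If $\lambda k<V/(80\varepsilon)$, there are a measure, a threshold and an estimator for which no $(\varepsilon,\delta)$-private function satisfies (1), even with probability $0.95$.*
2. *There is a VC space of dimension $V$ in which the same conclusion holds whenever $\lambda k<V\log(\varepsilon/\delta)/(160\varepsilon)$.*

By the first part, no finite pair $(\lambda,k)$ works for all measures when the VC dimension is infinite. By the second, choice (i) is optimal up to powers of $\log(2V)$ when also $\delta\le\varepsilon^2$ and $|E|=1$.

The set $E$ cannot be replaced by all powers of two, even for the empirical median $\hat m$.

**Theorem 3.** *Let $\varepsilon<1/4$, $\delta\le1/(50n^2)$ and $\lambda\ge1$. No $(\varepsilon,\delta)$-private function on $\mathbb R^n$ satisfies*
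$$\mathbb P\big[|\tilde\theta(x)-\hat m(x)|\le\lambda2^j\big]\ge0.9$$
*for every integer $j\ge0$ and every $x$ whose entries lie in an interval of length $2^j$.*

The mechanism behind Theorem 1 relies on the following geometric result. Put $W=\lceil C_1V\log(2V)\rceil$, where $C_1$ is a sufficiently large universal constant. In particular, $W\ge500V$.

**Theorem 4.** *Let $\Theta$ be a VC space of dimension $V$, and let $r,\rho>0$.*

1. *There are sets $U_r(S)$, $S\in\Theta$, with $\nu(U_r(S))\le8Vr$ and*
$$S\triangle T\subseteq U_r(S)\cup U_r(T)\qquad\text{whenever }d(S,T)\le r.$$
2. *Let $\Pi$ be a Poisson process of intensity $\rho\nu$. There is a subfamily $\Theta(\Pi)$ that contains each fixed $S$ with probability at least $0.9$, and such that all $S,T\in\Theta(\Pi)$ satisfy*
$$|\Pi\cap(S\triangle T)|\le6\rho\,d(S,T)+3W,\qquad \rho\,d(S,T)\le4|\Pi\cap(S\triangle T)|+W.\tag{2}$$
3. *There is a random collection of disjoint subfamilies, called bins, whose union contains each fixed $S$ with probability at least $0.8$. Each bin has diameter at most $80VWr$, and members of different bins are more than $r$ apart.*

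Part 3 is a form of padded decomposition [18]. It locates the estimator to precision $O(V^2\log(2V))\eta$.

To reach precision $O(\eta)$, we use part 2 to encode the members of a bin as finite subsets of $\Pi$. Since $\Pi$ may be infinite, a point can be named privately only if its presence is stable. We therefore release hashed names first. We then delete the names of unstable points, halving their number in each round, and finally reveal the surviving points. Stability is measured against a short vector in a convex hull. A private choice of level for a strongly convex potential also appears in [17].

**The mechanism.** For choice (i), let $D=9W$ and define the integer $J$ by $2D\le2^{J-1}<4D$. Set
$$\kappa=\frac1{4(J+1)},\qquad q=\frac{24}{\kappa^2},\qquad R=J+6,\qquad \varepsilon_0=\frac\varepsilon R,\qquad\gamma=\frac\delta{8R},$$
$$M=\lceil25W^6|E|/\gamma\rceil,\qquad K=8Dqw.$$
Selections have order one unless stated otherwise. A candidate whose score is a minimum over the empty set is discarded. If a selection returns $\perp$, or a required object does not exist, the mechanism returns $\perp$.

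*Step 1 (test).* Write $E=\{\eta_1<\dots<\eta_I\}$. For $1\le i\le I$, let
$$B_i(x)=4K\wedge\inf\{\max(\ell_x(S),\ell_x(T)):d(S,T)>2\eta_i\}.$$
Put $B_0=0$ and $B_{I+1}=4K$. Select $i\in\{1,\dots,I+1\}$ with score $\max(0,\,2K-B_i,\,B_{i-1}-2K)$. If $i=I+1$, return $\perp$. Otherwise put $r=2\eta_i$.

*Step 2 (bin).* Draw $\lceil\log_2(1/\gamma)\rceil$ independent copies of a pair consisting of bins at scale $r$ and a Poisson process $\Pi$ of intensity $(W/r)\nu$. A set is *usable* for a copy if it lies in one of its bins and in $\Theta(\Pi)$. Select a copy together with one of its bins, with score the least $\ell_x(S)$ over the usable members of that bin.

Let $\Theta'$ be these usable members, $S_0$ the first of them, and $\Pi$ the process of the selected copy. For $S\in\Theta'$, put
$$F_S=\Pi\cap(S\triangle S_0).$$

*Step 3 (level).* From now on, $v$ ranges over the finite convex combinations, with rational weights, of the vectors $\mathbf 1_{F_S}$, $S\in\Theta'$. Let $L_x(v)$ be the least $t$ such that $v$ has such a representation using only sets with $\ell_x(S)\le t$.

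Select an integer $a$ with score $\min\{\ell_x(S):S\in\Theta',\,|F_S|=a\}$. Then select $l\in\{0,\dots,2Dq\}$ with score $t_l-wl$, where
$$t_l=\min\{L_x(v):\|v\|_2^2\le a-l/q\}.$$
Put $b=a-l/q$.

*Step 4 (hash).* Draw $h:\Pi\to\{1,\dots,M\}$ with independent uniform values. By a selection of order $D$, choose a set $H_0$, where the score of $H$ is $\min\{\ell_x(S):S\in\Theta',\,h(F_S)=H\}$.

*Step 5 (prune).* Put $u_j=2^{J-1-j}$ and $s_j=1/2-j\kappa$. For $j=0,\dots,J-1$, choose $H_{j+1}$ by a selection of order $u_j$. The candidates are the sets $H\subseteq H_j$ with $|H_j\setminus H|\le u_j$, and the score is
$$\min\{L_x(v):\|v\|_2^2\le b,\ H\subseteq h(\{v\ge s_j\})\}.$$

*Step 6 (release).* Select a finite $Z\subseteq\Pi$ with $h(Z)=H_J$, with score
$$\min\{L_x(v):\|v\|_2^2\le b,\ v\ge s_J\text{ on }Z\}.$$
Return the first $S\in\Theta'$ with $|F_S\triangle Z|\le9D$.

This mechanism is private and satisfies (1) with probability at least $1-\delta$. The almost sure statement follows by returning $\hat\theta(x)$ on the rare inaccurate runs and charging that event to $\delta$.

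## 4. PTR for location parameters and densities

Suppose that, with probability $1-\tau$ over the sample $X$, every $x'$ with $\mathrm{d_H}(X,x')\le k$ satisfies $d(\hat\theta(x'),\theta)\le\alpha$. On this event $\hat A_{2\alpha}(X)>k$. If $2\alpha\in E$, choice (i) gives $d(\tilde\theta,\theta)\le C\alpha$ with the same probability. Thus a deviation bound under contamination becomes a private deviation bound.

### 4.1 Median and mean estimation

On the line, $k$ is of order $\log(1/\delta)/\varepsilon$. Suppose that the density is at least $L$ near the median. For large $n$, the spacing estimate of [6] allows $\eta$ of order $(k+\log(1/\tau))/(Ln)$. The cost of privacy is then of order $1/(\varepsilon n)$ instead of $1/(\varepsilon^2n)$, a rate already known from [5, 24].

In general spaces, the median of means of [21] lets us start from an estimator with no robustness.

**Theorem 5.** *Let $\Theta$ be a VC space, let $k$ be as in (i) with $|E|=1$, and put $B=\lceil\max(8k,32\log(1/\tau))\rceil$. Suppose that an estimator based on $N$ i.i.d. observations is within a known distance $\alpha>0$ of $\theta\in\Theta$ with probability at least $3/4$. Then an $(\varepsilon,\delta)$-private estimator based on $BN$ observations is within $C\alpha$ of $\theta$ with probability at least $1-\tau$.*

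For example, let $\theta$ be the Fréchet mean of a distribution on a complete separable tree or a hyperbolic space, with $\mathbb E\,d(X_1,\theta)^2\le\sigma^2$ and $\sigma$ known. The inductive mean of $N$ points has mean squared error at most $\sigma^2/N$ [23]. For $n\ge B$, we obtain
$$d(\tilde\theta,\theta)\le C\sigma\sqrt{\frac{\log(1/\tau)+k}n}$$
with probability $1-\tau$. No bound on the support, the degrees or the curvature is needed.

### 4.2 Density estimation

We identify a density with its law and write $\|\cdot\|_1$ for the total variation norm.

**Theorem 6.** *Let $\mathcal F$ be a separable class of densities of pseudo-dimension at most $V$. There is an $(\varepsilon,\delta)$-private estimator $\tilde f\in\mathcal F$ with the following property. For every law $P$ of the $n$ i.i.d. observations and every $\tau\in(0,1)$, with probability at least $1-\tau$,*
$$\|\tilde f-P\|_1\le C\left(\inf_{f\in\mathcal F}\|f-P\|_1+\sqrt{\frac{V+\log(1/\tau)}n}+\frac{V\log^4(2V)}{\varepsilon n}\log\frac{2V\log(2n)}\delta\right).$$

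One estimator achieves this at all confidence levels, and its sub-Gaussian term does not involve the privacy parameters. Every exponential family with $p$ parameters qualifies, with $V=p+1$, over its entire natural parameter space.

## 5. Conclusion

For losses given by a measure of disagreement, VC dimension determines how robust an estimator must be to be released privately without prior bounds. An arbitrary measure costs only logarithmic factors in the required breakdown point.

We do not know whether the factor $\log^4(2V)$ can be removed, or whether $\lambda$ in choice (ii) can be reduced to nearly $V$. The analogue of Theorem 1 for function classes in $L^2$ also remains open.

## 6. Proofs

### 6.1 Proof of Lemma 1

Let $\mathcal Z_x$ be the normalizing constant at $x$. The candidates with excess in $(uw-4,uw]$ have total weight at most
$$(M+1)^u e^{-\varepsilon_0u(w-4)/2}\le\gamma$$
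times the weight of a minimizer. This is at most $\gamma\mathcal Z_x$, which proves the first claim.

Excesses change by at most two between neighbors. Hence every candidate that can be drawn at $x'$ has excess at most $uw$ at $x$. There are finitely many of them, and $\mathcal Z_{x'}\le e^{\varepsilon_0/2}(1+\gamma)\mathcal Z_x$. A candidate typical at $x$ can be drawn at $x'$, and its weight changes by a factor of at most $e^{\varepsilon_0/2}$. The second claim follows. ∎

### 6.2 Proof of Theorem 4

We use the following result of Haussler, Littlestone and Warmuth [15], which also underlies [14]. If a subset of a finite cube $\{0,1\}^{\mathcal I}$ has VC dimension at most $V$, then the edges of the cube between its elements can be oriented so that all out-degrees are at most $V$.

**Part 1.** Suppose first that $\Theta$ is finite. It partitions $\Omega$ into finitely many nonempty cells, of which we keep those of measure at most $r$. For each collection $\mathcal I$ of kept cells, the members of $\Theta$ define vertices of $\{0,1\}^{\mathcal I}$. Fix an orientation as above for each $\mathcal I$.

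Now let $\mathcal I$ contain each kept cell $c$ independently with probability $\nu(c)/(2r)$. Let $\omega_S(c)$ be the probability that, in the graph of $\mathcal I\cup\{c\}$, an edge in direction $c$ leaves the vertex of $S$. Regard $\omega_S$ as a function on $\Omega$, equal to zero on the other cells.

The event defining $\omega_S(c)$ is independent of $\{c\in\mathcal I\}$. Therefore $\sum_c\omega_S(c)\nu(c)/(2r)$ is the expected out-degree of $S$ in the graph of $\mathcal I$, and
$$\int\omega_S\,d\nu\le2Vr.\tag{3}$$

Let $d(S,T)\le r$ and let $c\subseteq S\triangle T$ be a cell, which is necessarily kept. With probability at least $1/2$, $\mathcal I$ contains no cell of $S\triangle T$. In that case $S$ and $T$ are joined by an edge in direction $c$ in the graph of $\mathcal I\cup\{c\}$. This edge leaves one of them, so
$$\omega_S+\omega_T\ge1/2\quad\text{on }S\triangle T.\tag{4}$$

For countable $\Theta$, apply this construction to the first $j$ members and let $j\to\infty$. The functions take values in $[0,1]$ and satisfy (3), so they are bounded in $L^2(\nu)$. Along a diagonal subsequence they converge weakly for every $S$. Nonnegativity, (3) and the almost everywhere version of (4) define closed convex sets, so they hold in the limit.

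Let $U_r(S)$ be $\{\omega_S\ge1/4\}$ together with the countably many exceptional null sets of (4). Markov's inequality gives $\nu(U_r(S))\le8Vr$.

**Part 2.** For $t\in\{W,2W,4W,\dots\}$, let
$$\mathcal A_t(S)=\{(S\triangle T)\cap U_{t/\rho}(S):T\in\Theta,\ \rho\,d(S,T)\le t\}.$$
Put $S$ in $\Theta(\Pi)$ if
$$\big||\Pi\cap A|-\rho\nu(A)\big|\le t/8\qquad\text{for all such }t\text{ and all }A\in\mathcal A_t(S).\tag{5}$$

Let $S,T\in\Theta(\Pi)$, write $d=d(S,T)$, and take the least such $t$ with $\rho d\le t$. By part 1, $S\triangle T$ is the union of a member of $\mathcal A_t(S)$ and a member of $\mathcal A_t(T)$. Thus
$$|\Pi\cap(S\triangle T)|\le3t\le3\max(W,2\rho d).$$
If $t=W$, the second inequality in (2) is immediate. Otherwise $t<2\rho d$. One of the two members has measure at least $d/2$, so it contains at least $\rho d/2-t/8\ge\rho d/4$ points of $\Pi$. This proves (2).

It remains to bound the probability that (5) fails for fixed $S$ and $t$. Let $\Pi'$ be an independent copy of $\Pi$, and put
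$$Y_A=\big||\Pi\cap A|-|\Pi'\cap A|\big|,\qquad N_A=|\Pi\cap A|+|\Pi'\cap A|.$$
Condition on $\Pi$ and suppose that $A$ violates (5). By Chebyshev's inequality, $\big||\Pi'\cap A|-\rho\nu(A)\big|\le t/16$ with probability at least $1-256/t\ge1/2$. In that case $Y_A>t/16$ and $N_A\le4t+Y_A\le65Y_A$, so
$$Y_A^2>tN_A/1040.$$

Given $\Pi\cup\Pi'$, the points are assigned to the two processes by independent fair coins. By Hoeffding's inequality, the last event has conditional probability at most $2e^{-t/2080}$ for each $A$.

The set $U_{t/\rho}(S)$ contains at most $16Vt$ points of $\Pi\cup\Pi'$ on average. It therefore contains at most $16Vt^2$ of them with probability at least $1-1/t$. The class $\mathcal A_t(S)$ has VC dimension at most $V$. By Sauer's lemma, the probability of failure at $t$ is at most
$$\frac2t+4(16Vt^2+1)^Ve^{-t/2080}\le\frac3t,$$
where the inequality holds for all $t\ge W$ if $C_1$ is large enough. Summing over $t$ gives $6/W\le0.1$.

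**Part 3.** Take $\rho=1/(80Vr)$. Keep the sets $S\in\Theta(\Pi)$ for which $\Pi\cap U_r(S)$ is empty. This intersection is nonempty with probability at most $0.1$, so each $S$ is kept with probability at least $0.8$.

Group the kept sets according to $S\cap\Pi$. By (2), each group has diameter at most $W/\rho=80VWr$. By part 1, two kept sets at distance at most $r$ lie in the same group. ∎

### 6.3 Proof of Theorem 1

We begin with choice (i). We have $D=O(V\log(2V))$, $q=O(\log^2(2V))$ and $w=O(\varepsilon^{-1}\log(2V)\log(2V|E|/\delta))$. Hence $k\ge3K$ if $C$ is large enough.

The mechanism makes at most $R$ selections. Given the auxiliary randomness and the earlier outcomes, their candidate sets do not depend on $x$. Their scores have sensitivity one, because this property is preserved by minima, maxima, changes of sign and the addition of constants.

Fix any $x$. Call a run *good* if all of the following hold for the steps that it reaches:

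- every outcome is typical;
- $\hat\theta(x)$ is usable for some copy in Step 2;
- $h$ is injective on the set $G$ defined in the analysis of Step 4.

We show in order that each selection is legal if the run has been good so far, and that each of the last two conditions fails with conditional probability at most $\gamma$. Lemma 1 then gives
$$\mathbb P_x[\text{the run is not good}]\le(R+2)\gamma.\tag{6}$$

**Step 1.** There are at most $M+1$ candidates. The first $i$ with $B_i\ge2K$ has score zero, so the selected $i$ has score at most $w<K$. Thus $B_i>K$ and $B_{i-1}<3K$. If the run continues, then
$$d(S,T)\le r\qquad\text{whenever }\ell_x(S)\le K\text{ and }\ell_x(T)\le K.\tag{7}$$

If $\hat A_{\eta_j}(x)>3K$, the triangle inequality gives $B_j>3K$. Since $B_j$ is nondecreasing in $j$, we get $i\le j$. In that case the run does continue, with $r\le2\eta_j$.

**Step 2.** The set $\hat\theta(x)$ is usable for each copy with probability at least $0.7$. It is therefore usable for some copy with probability at least $1-\gamma$, and then the least score is zero. By (7), each copy has at most one bin of score at most $K$. The selection is therefore legal.

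Let $S_*$ minimize $\ell_x$ over $\Theta'$, and write $F_*=F_{S_*}$. Then $\ell_x(S_*)\le w$. By (2), every $S\in\Theta'$ satisfies
$$|F_S|\le480VW^2+3W\le W^3.$$
By (2) and (7), $|F_S\triangle F_T|\le D$ for $S,T\in\Theta'$ with $\ell_x(S),\ell_x(T)\le K$. By convexity,
$$\|v-\mathbf 1_{F_S}\|_1\le D\qquad\text{whenever }L_x(v)\le K,\ S\in\Theta',\ \ell_x(S)\le K.\tag{8}$$

**Step 3.** The two selections have at most $W^3+1$ and $2Dq+1$ candidates. Both numbers are at most $M+1$, so both selections are legal.

The selected $a$ equals $|F_S|$ for some $S$ with $\ell_x(S)\le2w$. Hence $t_0\le2w$. Applying (8) to this $S$, and using $y^2\ge2y-1$ on the coordinates in $F_S$, gives
$$\|v\|_2^2\ge a-2D\qquad\text{whenever }L_x(v)\le K.\tag{9}$$

Write $t=t_l$ for the selected $l$. Every candidate $l'$ satisfies
$$t-wl\le t_{l'}-wl'+w.\tag{10}$$
Taking $l'=0$ gives $t\le(2Dq+3)w\le K/2$. Let $v_0$ be the first vector with $\|v_0\|_2^2\le b$ and $L_x(v_0)=t$.

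*Claim.* Let $1\le u\le4D$. If $\|v\|_2^2\le b$ and $L_x(v)\le t+uw$, then fewer than $u/2$ points $z$ satisfy $|v(z)-v_0(z)|\ge\kappa$.

To prove this, let $\bar v=(v+v_0)/2$. Then $L_x(\bar v)\le t+uw\le K$. By (9) and the parallelogram law,
$$a-2D\le\|\bar v\|_2^2\le b-\tfrac14\|v-v_0\|_2^2 .$$
Put $l'=l+\lfloor q\|v-v_0\|_2^2/4\rfloor$. We have $a-l'/q\ge\|\bar v\|_2^2\ge a-2D$. Thus $l'$ is a candidate, and $t_{l'}\le t+uw$. Now (10) gives $l'-l\le u+1$, so
$$\|v-v_0\|_2^2<\frac{4(u+2)}q\le\frac{12u}q=\frac{u\kappa^2}2.$$
The claim follows.

**Step 4.** Let $G=F_*\cup\{v_0\ge1/4\}$. Since $\|v_0\|_1\le W^3$, we have $|G|\le5W^3$. This set is determined before $h$ is drawn. So $h$ is injective on $G$ except with probability $|G|^2/M\le\gamma$.

A candidate of excess at most $Dw$ has the form $h(F_S)$ with $\ell_x(S)\le(D+1)w\le K$. It differs from $h(F_*)$ in at most $D$ elements. There are at most $(M+1)^D$ such sets, so the selection is legal and
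$$|H_0\triangle h(F_*)|\le D.\tag{11}$$
Moreover, for such an $S$ with $h(F_S)=H_0$, (8) shows that at most $2D$ points of $F_S$ have $v_0<1/2$.

**Step 5.** We prove by induction that
$$|H_j\setminus h(\{v_0\ge s_j\})|\le u_j,\qquad0\le j\le J.\tag{12}$$
The case $j=0$ has just been shown, since $u_0\ge2D$.

Assume (12) for some $j<J$. Then $H_j\cap h(\{v_0\ge s_j\})$ is a candidate of score $t$, and no score is smaller. There are at most $(M+1)^{u_j}$ candidates, so the selection is legal. Its outcome satisfies $H_{j+1}\subseteq h(\{v\ge s_j\})$ for some $v$ with $\|v\|_2^2\le b$ and $L_x(v)\le t+u_jw$.

Each element of $H_{j+1}\setminus h(\{v_0\ge s_{j+1}\})$ is the image of a point at which $v-v_0\ge\kappa$. By the claim there are fewer than $u_j/2=u_{j+1}$ such points. This completes the induction.

Since $u_J=1/2$, we have $H_J\subseteq h(\{v_0\ge s_J\})$. Fewer than $2^J<8D$ elements were deleted in total, so (11) gives $|H_J\triangle h(F_*)|\le9D$.

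**Step 6.** Let $Z_*=G\cap h^{-1}(H_J)$. Since $\{v_0\ge s_J\}\subseteq G$ and $h$ is injective on $G$, we have $h(Z_*)=H_J$ and $v_0\ge s_J$ on $Z_*$. So $Z_*$ has score $t$, the least possible.

Let $Z$ be any candidate of score at most $t+w$. The claim with $u=1$ gives $v_0\ge s_J-\kappa=1/4$ on $Z$. Hence $Z\subseteq G$, and so $Z=Z_*$. The selection is therefore legal and returns $Z_*$. This completes the proof of (6).

**Accuracy.** On a good run that passes the test, injectivity gives
$$|Z_*\triangle F_*|=|H_J\triangle h(F_*)|\le9D.$$
So the mechanism returns some $S$, and $|\Pi\cap(S\triangle S_*)|=|F_S\triangle F_*|\le18D=162W$. By (2), $d(S,S_*)\le649r$. By (7), $d(S,\hat\theta(x))\le650r$. Step 1 shows that this is at most $1300\eta$ for every $\eta\in E$ with $\hat A_\eta(x)>3K$.

**Privacy.** We may draw all bins, processes and hash functions in advance, independently of the data. Condition on them, and let $x'$ be a neighbor of $x$. By Lemma 1, a sequence of outcomes that is good for $x$ is at most $e^\varepsilon(1+\gamma)^R$ times as likely under $x$ as under $x'$. The output is a function of this sequence and the auxiliary randomness.

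Let $\pi$ be the probability under $x$ of a good run with output in $O$. Averaging over the auxiliary randomness gives
$$\pi-R\gamma\le(1+\gamma)^{-R}\pi\le e^\varepsilon\,\mathbb P_{x'}[\text{output}\in O].$$
By (6), the mechanism is $(\varepsilon,(2R+2)\gamma)$-private.

Finally, replace the output by $\hat\theta(x)$ whenever it violates (1). For each $x$, this changes the law by at most $(R+2)\gamma$ in total variation. The second privacy parameter becomes at most
$$(2R+2)\gamma+(1+e)(R+2)\gamma\le8R\gamma=\delta.$$

**Choice (ii).** Take $R=5$, define $\varepsilon_0$ and $\gamma$ as before, and put $M=\lceil|E|/\gamma\rceil$ and $K=2w$. Stop after Step 2 and return $S_0$. The analysis of the first two steps and of privacy is unchanged. Now $3K=O(\log(|E|/\delta)/\varepsilon)$, and a good run that passes the test has $d(S_0,\hat\theta(x))\le(80VW+1)r$. ∎

### 6.4 Proof of Theorem 2

For part 1, let $\nu$ be the counting measure on $V$ shattered points. Sets then encode binary words of length $V$, every word occurs, and $d$ is the Hamming distance between words.

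For part 2, let $\Theta$ consist of the graphs of all maps $\{1,\dots,V\}\to\mathbb N$, with counting measure. Its VC dimension is $V$. Sets encode words over $\mathbb N$, and $d$ is twice the Hamming distance.

Put $\eta=V/(20\lambda)$ and $g=\lfloor4k/\eta\rfloor+1$. A data set consists of $V$ blocks of $g$ letters. The estimator takes a most frequent letter in each block and returns a set encoding the resulting word. If all blocks are constant, $k$ changes alter at most $2k/g<\eta/2$ letters of that word. Hence $\hat A_\eta>k$.

Suppose that (1) holds with probability $0.95$. Fill each block with a single letter, chosen independently and uniformly among $N$ letters, where $N=2$ in part 1. With probability at least $0.95$, the output has at least $0.95V$ correct letters. So some fixed position is correct with probability $\pi\ge0.9$.

Changing the letter in that position changes $g$ records. Iterating the privacy inequality gives a factor $e^{g\varepsilon}$ and an additive term of at most $e^{g\varepsilon}\delta/\varepsilon$. Averaging over the other positions and over ordered pairs of distinct letters yields
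$$\pi\le e^{g\varepsilon}\left(\frac{1-\pi}{N-1}+\frac\delta\varepsilon\right).$$

For $N=2$, this gives $e^{g\varepsilon}>8$, so $(g-1)\varepsilon\ge1$. In part 2, letting $N\to\infty$ gives $e^{g\varepsilon}\ge0.9\,\varepsilon/\delta$, so $(g-1)\varepsilon\ge\frac12\log(\varepsilon/\delta)$. Since $g-1\le80\lambda k/V$, each conclusion contradicts the corresponding hypothesis. ∎

### 6.5 Proof of Theorem 3

We use the interior point lower bound of [10]. For $\varepsilon<1/4$ and $\delta\le1/(50n^2)$, consider a private algorithm that maps every $y\in\{1,\dots,N\}^n$ into $[\min y,\max y]$ with probability at least $3/4$. Then $n=\Omega(\log^*N)$.

Suppose that $\tilde\theta$ exists. Let $\Lambda$ be a power of two with $\sqrt\Lambda>\max(\lambda+1,20)$. Given $y$, draw $\xi$ uniformly from $[0,\Lambda^N)$ and put $x_i=\Lambda^{y_i}\lfloor\xi\Lambda^{-y_i}\rfloor$. Return the integer nearest to $\log_\Lambda|\tilde\theta(x)-\xi|$, or $1$ if this is not an element of $\{1,\dots,N\}$. This algorithm is $(\varepsilon,\delta)$-private in $y$.

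All the $x_i$ lie in $[\xi-\Lambda^{\max y},\xi]$. Hence $|\tilde\theta(x)-\xi|<\Lambda^{\max y+1/2}$ with probability at least $0.9$.

On the other hand, $x$ is a function of $\lfloor\xi\Lambda^{-\min y}\rfloor$. Given this integer, $\xi$ is uniform on an interval of length $\Lambda^{\min y}$. So $|\tilde\theta(x)-\xi|\le\Lambda^{\min y-1/2}$ has probability at most $2/\sqrt\Lambda\le0.1$.

The algorithm therefore finds an interior point with probability at least $0.8$. This is impossible for large $N$. ∎

### 6.6 Proof of Theorem 5

Compute the given estimator on $B$ disjoint blocks. Let $\hat\theta$ be the first block estimate that has more than $B/2$ of the estimates within distance $2\alpha$. If there is none, take the first estimate.

By Hoeffding's inequality, more than $5B/8$ estimates are within $\alpha$ of $\theta$, except with probability $e^{-B/32}\le\tau$. After at most $k\le B/8$ changes, more than $B/2$ still are. Each of these qualifies, and every qualifying estimate is within $2\alpha$ of one of them. So $d(\hat\theta(x'),\theta)\le3\alpha$ whenever $\mathrm{d_H}(X,x')\le k$. Apply Theorem 1 with $E=\{6\alpha\}$. ∎

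### 6.7 Proof of Theorem 6

We may assume that $\mathcal F$ is countable. We use a test-based estimator of the type studied by Baraud [7]. Let $P_x$ be the empirical measure, and define the antisymmetric statistic
$$T_x(f,g)=\int\operatorname{sign}(g-f)\,d\Big(P_x-\frac{f+g}2\Big).$$
Let $\hat f(x)$ be the first $f$ that minimizes $\sup_gT_x(f,g)$ to within $1/n$.

Fix $\bar f\in\mathcal F$ that minimizes $\|\bar f-P\|_1$ to within $1/n$, and put
$$\Delta_x=\sup_g\int\operatorname{sign}(g-\bar f)\,d(P_x-\bar f).$$
Then $T_x(\bar f,g)\le\Delta_x-\frac12\|g-\bar f\|_1$ for all $g$. Consequently,
$$\tfrac12\|\hat f-\bar f\|_1-\Delta_x\le T_x(\hat f,\bar f)\le\sup_gT_x(\bar f,g)+\tfrac1n\le\Delta_x+\tfrac1n .$$
So $\|\hat f(x)-\bar f\|_1\le4\Delta_x+2/n$ for every $x$.

As $g$ varies, the sets $\{g>\bar f\}$ and $\{g<\bar f\}$ form two classes of VC dimension at most $V$. On such a class, empirical and true probabilities differ uniformly by at most $C\sqrt{(V+\log(1/\tau))/n}$ with probability $1-\tau/2$ [11]. Hence, with probability $1-\tau$, every $x'$ with $\mathrm{d_H}(X,x')\le k$ satisfies
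$$\|\hat f(x')-\bar f\|_1\le\alpha:=4\|\bar f-P\|_1+C\sqrt{\frac{V+\log(1/\tau)}n}+\frac{8k+2}n.$$

Apply Theorem 1 to the subgraphs of $\mathcal F$, with $E$ the set of powers of two in $[1/n,2]$. Since $\hat A_2=\infty$, the mechanism always replies. On the event above, some $\eta\in E$ with $\eta\le4\alpha$ has $\hat A_\eta(X)>k$. Therefore $\|\tilde f-P\|_1\le C\alpha$. ∎
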